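# Observation Noise Can Replace Excitation in Closed-Loop System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a linear system from noisy state measurements when the input comes from an arbitrary feedback controller and no probing signal is added. With exact measurements this task is impossible. We show that Gaussian observation noise makes it possible for single-input systems whose state matrix has positive determinant, provided that the noise covariances are known. An explicit estimator recovers the state matrix at the minimax rate. With $m$ inputs, the ambiguity left by the worst controller is exactly a copy of the orthogonal group $\mathrm O(m)$. When there are more than $2m$ states, each covariance is needed only up to scale.

## I. Introduction

Many plants can be observed only while a controller is running, and injecting test signals may be costly or forbidden. We consider such a plant, with $n$ states, $m$ inputs and a noisy sensor for the whole state:
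$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=x_t+\eta_t. \tag{1}$$

Zhang, Zhang, Liu and Li [1] adapted two errors-in-variables methods [2] to (1). Their instrumental variable (IV) estimator needs an invertible $A$, and their bias compensation (BC) estimator needs the covariance of $\eta_t$. For stable, controllable systems with i.i.d. inputs, both reach the rate known for exact measurements [3].

That comparison treats the exact sensor as the best case. We ask whether *a noisy sensor can identify a system that an exact sensor cannot*. In open loop it cannot, because noise can be added to the data afterwards. In closed loop the noise passes through the controller, and this argument fails.

An exact sensor does badly in closed loop. Under $u_t=Kx_t$, all pairs $(A+\Delta K,B-\Delta)$ generate the same data, even if the noise covariance is known. This ambiguity underlies well-known obstructions in adaptive control [4], [5], [6]. Observation noise does not obviously help: under $u_t=Ky_t$ the regressors are still collinear, and both estimators of [1] are undefined.

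We prove the following, where $r$ is the scale of the observation noise covariance and $\phi_A$ is the least singular value of $A$.

1. If $m=1$, $\det A>0$ and the noise covariances are known, then $A$ can be estimated with error $\tilde{\mathcal O}\big((r\phi_A)^{-1}\sqrt{n/T}\big)$ from $T$ samples under *every* causal controller. The controller enters only through the logarithm of the signal power. The dependence on $n,T,r$ and $\phi_A$ is optimal.
2. For general $m$, the same rate holds up to an action of $\mathrm O(m)$. Feedback from the Kalman filter hides this whole orbit, so the first result fails for every $m\ge2$.
3. If $n>2m$ and $A$ is invertible, the covariances are needed only up to unknown scalar factors.
4. Combined with a theorem of Liu [7], the argument gives $\mathcal O(\log T)$ regret for single-input adaptive control with all entries of $A$ and $B$ unknown. With an exact sensor the regret is $\Omega(\sqrt T)$ [5].

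Classical closed-loop identifiability conditions ask for an external signal, noise in the regulator, or a sufficiently complex controller [8], [9], [10]. Finite-sample results likewise assume a persistently exciting controller [11] or an injected signal [12]. The closest work is [7], which expresses minimax LQG regret through an exponent that has to be determined for each model family. Its two-parameter Example 3 already draws information from a residual variance. Resolving simultaneity through covariance restrictions is also an old idea in econometrics [13]. To our knowledge, the guarantee over all controllers, the $\mathrm O(m)$ ambiguity and the resulting separation between one and several inputs are new.

*Notations.* We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\sigma_k$ for the $k$-th largest singular value. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on the constant $\psi$ of Assumption 1. The positive constants $c$ and $C$ also depend only on $\psi$, and may change between lines. The symbol $\tilde{\mathcal O}$ hides logarithms as well.

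## II. Problem Setup & Preliminary

### A. System Model & Learning Objective

In (1), let $1\le m\le n$. The vectors $x_0\sim\mathcal N(0,\Sigma_0)$, $w_t\sim\mathcal N(0,\Sigma_w)$ and $\eta_t\sim\mathcal N(0,\Sigma_\eta)$ are mutually independent. A *controller* is any sequence of measurable maps $u_t=\pi_t(y_0,\dots,y_t,\omega)$, where $\omega$ is an independent random seed. It may be nonlinear, adaptive, tailored to the true system and unknown to the learner.

The learner sees $y_0,\dots,y_{T+1}$ and $u_0,\dots,u_T$. The goal is to estimate $A$, and also $B$ when the input has nonzero power. We write
$$Y_j=[y_j,\dots,y_{j+T-1}],\qquad U_j=[u_j,\dots,u_{j+T-1}].$$

### B. Necessary Assumptions

**Assumption 1.** For a known $\psi\ge1$ and some $r\in(0,1]$, we have $\|A\|,\|B\|\le\psi$ and
$$\psi^{-1}I\preceq\Sigma_w\preceq\psi I,\qquad \psi^{-1}rI\preceq\Sigma_\eta\preceq\psi rI,\qquad \psi^{-1}I\preceq\Sigma_0\preceq2\psi^3I.$$

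This assumption is in force throughout. It involves neither stability nor controllability. A system started at rest with zero input satisfies the condition on $\Sigma_0$ one step later. The next assumption is used only where stated.

**Assumption 2.** We have $m=1$ and $\det A>0$.

The determinant condition holds for every sampled continuous-time plant, since $\det e^{hA_c}=e^{h\operatorname{tr}A_c}$. We put $\phi_A=\sigma_n(A)$.

### C. The Innovation Form

Let $P\succ0$ solve the filtering Riccati equation [14], and define $H,S,L$ by
$$P=AHA^\top+\Sigma_w,\quad H=(P^{-1}+\Sigma_\eta^{-1})^{-1},\quad S=P+\Sigma_\eta,\quad L=PS^{-1}.\tag{2}$$
Since $H\preceq\Sigma_\eta$ and $P\succeq\Sigma_w$, we have
$$\psi^{-1}I\preceq P\preceq2\psi^3I,\qquad \tfrac{r}{2\psi}I\preceq H\preceq\psi rI.\tag{3}$$
The steady-state Kalman filter is
$$\bar x_0=0,\qquad e_t=y_t-\bar x_t,\qquad f_t=\bar x_t+Le_t,\qquad \bar x_{t+1}=Af_t+Bu_t.\tag{4}$$

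The recursion for $x_t-\bar x_t$ does not involve the input. Hence, if $\Sigma_0=P$, the innovations $e_t$ are i.i.d. $\mathcal N(0,S)$ and independent of $\omega$ under every controller. By induction, $y_t$, $u_t$ and $\bar x_{t+1}$ are functions of $(\omega,e_0,\dots,e_t)$. Let $E_j=[e_j,\dots,e_{j+T-1}]$ and $\bar X=Y_0-E_0$.

Rearranging (2) and (4) gives
$$y_{t+1}=Af_t+Bu_t+e_{t+1},\qquad f_t=y_t-\Sigma_\eta S^{-1}e_t,\tag{5}$$
$$AHA^\top=S-\Sigma_\eta-\Sigma_w,\qquad H=\Sigma_\eta-\Sigma_\eta S^{-1}\Sigma_\eta.\tag{6}$$
Equation (6) is a constraint on $A$ that involves neither $B$ nor the controller. For an exact sensor it reads $0=0$.

## III. The Covariance Completion (CC) Estimator

### A. The CC Estimator and Its Design Rationale

A controller with $m$ inputs can confound a regression in at most $m$ directions, so regression still finds $A$ on a subspace of dimension $n-m$. No controller can hide $S$, because prediction needs no excitation. We use (6) to fill in the missing directions. The estimator takes symmetric approximations $\hat\Sigma_w$ and $\hat\Sigma_\eta$ of the noise covariances.

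*Regression.* Apply the autonomous BC estimator of [1, Remark 2] to the next measurement and to the input:
$$\hat V=Y_0Y_0^\top-T\hat\Sigma_\eta,\qquad \hat F=Y_1Y_0^\top\hat V^{-1},\qquad \hat K=U_0Y_0^\top\hat V^{-1}.$$
We will show that $\hat F\approx A+B\hat K$, so $\hat F$ approximates $A$ on $\ker\hat K$.

*Prediction.* We estimate the innovations by a long autoregression, as in [15], [11]. Set
$$\mu=3+\frac{\|Y_0\|_F^2+\|U_0\|_F^2}{nT},\qquad p=\lceil4\psi^4\log(T\mu)\rceil .$$
Let $Z$ have columns $(y_{t-1},u_{t-1},\dots,y_{t-p},u_{t-p})$ for $0\le t<T$, with zeros at negative times. With $J=(I+Z^\top Z)^{-1}$, define
$$\hat E=Y_0J,\qquad \hat S=\tfrac1TY_0JY_0^\top,\qquad \hat H=\hat\Sigma_\eta-\hat\Sigma_\eta\hat S^{-1}\hat\Sigma_\eta.$$
The columns $\hat e_t$ of $\hat E$ are ridge regression residuals.

*Completion.* Choose an orthogonal matrix $Q=[Q_1,Q_2]$ such that $Q_1$ has $n-m$ columns and $\hat K\hat H^{1/2}Q_1=0$. Put
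$$\hat N_1=\hat F\hat H^{1/2}Q_1,\qquad \hat M=\hat S-\hat\Sigma_\eta-\hat\Sigma_w-\hat N_1\hat N_1^\top .$$
Keep the positive parts of the $m$ largest eigenvalues of $\hat M$ and set the other eigenvalues to zero. Factor the result as $\hat N_2\hat N_2^\top$ with $\hat N_2\in\mathbb R^{n\times m}$. The estimate is the orbit
$$\boxed{\hat A_O=[\hat N_1,\ \hat N_2O]\,Q^\top\hat H^{-1/2},\qquad O\in\mathrm O(m).}\tag{7}$$

For $m=1$, the two matrices $\hat A_{\pm1}$ have opposite determinants. Let $\hat A$ be one with nonnegative determinant. With $\hat f_t=y_t-\hat\Sigma_\eta\hat S^{-1}\hat e_t$, set
$$\hat B=\frac1{T\phi_u}\sum_{t=0}^{T-2}(y_{t+1}-\hat e_{t+1}-\hat A\hat f_t)\,u_t,\qquad \phi_u=\frac1T\sum_{t=0}^{T-2}u_t^2 .$$

### B. Theoretical Guarantee for the CC Estimator

For $\delta\in(0,1)$, define the observable quantities
$$\alpha=\sqrt{\frac{n\log\mu+\log(1/\delta)}{T}},\quad \beta=\frac{n\log^2(T\mu)+\log(1/\delta)}{T},\quad \psi_y=1+\frac{\|Y_0\|^2}{T}.$$

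**Theorem 1.** *Fix any controller. With probability at least $1-\delta$, the following statements hold for all symmetric $\hat\Sigma_w,\hat\Sigma_\eta$ such that*
$$\epsilon:=\frac{\alpha+\beta+\|\hat\Sigma_w-\Sigma_w\|+\|\hat\Sigma_\eta-\Sigma_\eta\|}{r}\le c .$$

*(a) The orbit (7) is well defined, and*
$$\min_{O\in\mathrm O(m)}\|\hat A_O-A\|\lesssim\min\{\epsilon/\phi_A,\ \sqrt\epsilon\}.$$

*(b) Under Assumption 2, $\|\hat A-A\|\lesssim\epsilon/\phi_A$. If also $\phi_u>0$, then*
$$\|\hat B-B\|\lesssim\frac1{\sqrt{\phi_u}}\Big(\frac{\sqrt{\psi_y}\,\epsilon}{\phi_A}+\sqrt\beta\Big).$$

With exact covariances and polynomially bounded signals, $\epsilon=\tilde{\mathcal O}(r^{-1}\sqrt{n/T})$. More generally, $\epsilon\to0$ whenever $\log\mu=o(\sqrt T)$. Here $\phi_u$ is the total input power, all of which may come from deterministic feedback.

### C. Proof of Theorem 1

We fix one good event (*Step 1*), control the two regressions on it (*Step 2*), analyze the completion (*Step 3*) and then treat $B$ (*Step 4*). The lemmas are proved in Appendix I.

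*Step 1: The good event.*

**Lemma 1.** *With probability at least $1-\delta$, the inequality $\alpha\le1$ implies*
$$\|E_0E_0^\top-TS\|\lesssim\alpha T,\qquad \|E_0Z^\top(ZZ^\top+I)^{-1/2}\|^2\lesssim\beta T,$$
$$\|E_0\bar X^\top(\bar X\bar X^\top+TI)^{-1/2}\|+\sum_{j=1,2}\|E_jY_0^\top(Y_0Y_0^\top+TI)^{-1/2}\|\lesssim\alpha\sqrt T .$$

This event does not involve $\hat\Sigma_w$ or $\hat\Sigma_\eta$. The rest of the proof is deterministic and takes place on it. In particular, $\|E_0\|\lesssim\sqrt T$.

*Step 2: The two regressions.*

**Lemma 2.** *Let $\epsilon_\eta=\|\hat\Sigma_\eta-\Sigma_\eta\|$. If $\alpha+\epsilon_\eta\le c$, then $\hat V\succeq TI/(2\psi)$ and $\|\hat F-A-B\hat K\|\lesssim\alpha+\epsilon_\eta$.*

**Lemma 3.** *If $\alpha\le1$, then $\|\hat S-S\|\lesssim\alpha+\beta$ and $\|\hat E-E_0\|\lesssim\sqrt{T\beta}$.*

By Lemma 3 and (3), $\hat S$ is invertible and $\|\hat H-H\|\lesssim r\epsilon$. For small $c$, all eigenvalues of $\hat H$ are therefore positive and of order $r$. By (6),
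$$\|\hat S-\hat\Sigma_\eta-\hat\Sigma_w-A\hat HA^\top\|\lesssim r\epsilon.\tag{8}$$

*Step 3: The completion.* The first part of the next lemma rests on an operator-norm version of the Procrustes bound in [16].

**Lemma 4.** *Let $N=[N_1,N_2]$ and $N'=[N_1',N_2']$ be $n\times n$ matrices whose second blocks have $m$ columns. Suppose $\|N\|\lesssim1$ and, for some $\gamma\le1$,*
$$\|N_1'-N_1\|\le\gamma,\qquad\|N'N'^\top-NN^\top\|\le\gamma.$$
*Then*
$$\min_{O\in\mathrm O(m)}\|[N_1',N_2'O]-N\|\lesssim\min\{\gamma/\sigma_n(N),\sqrt\gamma\}.$$
*If moreover $m=1$, $N$ is invertible and $\det N\det N'\ge0$, then $\|N'-N\|\lesssim\gamma/\sigma_n(N)$.*

Take $N=A\hat H^{1/2}Q/\sqrt r$ and $N'=[\hat N_1,\hat N_2]/\sqrt r$. Then $\|N\|\lesssim1$ and $\sigma_n(N)\asymp\phi_A$. Since $\hat K\hat H^{1/2}Q_1=0$, Lemma 2 gives $\|N_1'-N_1\|\lesssim\epsilon$. Together with (8), this yields
$$\|\hat M-rN_2N_2^\top\|\lesssim r\epsilon.\tag{9}$$

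The matrix $N_2N_2^\top$ is positive semidefinite and has rank at most $m$. By Weyl's inequality, truncating $\hat M$ changes it by at most $Cr\epsilon$. Using (8) again, we get $\|N'N'^\top-NN^\top\|\lesssim\epsilon$.

Apply Lemma 4 with $\gamma=C\epsilon$, and multiply on the right by $\sqrt r\,Q^\top\hat H^{-1/2}$, whose norm is at most $C$. This proves (a). Under Assumption 2, absorb the selected sign into $\hat N_2$. Then $\det N\det N'\ge0$, and the second part of the lemma gives the bound on $\hat A$.

*Step 4: The input matrix.* By (5),
$$y_{t+1}-\hat e_{t+1}-\hat A\hat f_t-Bu_t=(A-\hat A)f_t+\hat A(f_t-\hat f_t)+(e_{t+1}-\hat e_{t+1}).$$
We have $\|\hat A\|\lesssim\|N'\|\lesssim1$. The matrix with columns $f_t$ has norm at most $C\sqrt{T\psi_y}$. The matrix with columns $f_t-\hat f_t$ equals $\hat\Sigma_\eta\hat S^{-1}\hat E-\Sigma_\eta S^{-1}E_0$, and has norm at most $C\sqrt T(\sqrt\beta+\epsilon)$ by Lemma 3.

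The stacked right-hand sides thus have norm at most $C\sqrt T(\sqrt{\psi_y}\,\epsilon/\phi_A+\sqrt\beta)$. The error $\hat B-B$ is this matrix applied to the vector $(u_t)_{t\le T-2}/(T\phi_u)$, whose norm is $(T\phi_u)^{-1/2}$. ∎

## IV. The Self-Calibrating Estimator

### A. The Estimator and Its Design Rationale

Theorem 1 needs accurate covariances. We now assume that only their shapes are known, as happens for isotropic noises of unknown variance.

**Assumption 3.** We have $n>2m$ and $\phi_A>0$. Moreover, $\Sigma_\eta=r\bar\Sigma_\eta$ and $\Sigma_w=q\bar\Sigma_w$, where $q,r$ are unknown and $\bar\Sigma_\eta,\bar\Sigma_w$ are known with spectra in $[\psi^{-1},\psi]$.

The BC moment equations depend on the noise level, and the IV equations do not. Following the idea of bias-eliminating least squares [2], we look for the level at which the two agree. Define
$$R_{\rm BC}=\tfrac1T(Y_1-A'Y_0-B'U_0)Y_0^\top+\rho A'\bar\Sigma_\eta,\qquad R_{\rm IV}=\tfrac1T(Y_2-A'Y_1-B'U_1)Y_0^\top.$$
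Minimize $\max\{\|R_{\rm BC}\|,\|R_{\rm IV}\|\}$ over $\|A'\|,\|B'\|\le\psi$ and $\rho\in[0,1]$. This is a convex program for each value of the scalar $\rho$.

The minimizing pair $(A',B')$ may be far from the truth. We keep only the minimizing value $\hat r$ of $\rho$, and set $\hat\Sigma_\eta=\hat r\bar\Sigma_\eta$. This suffices to compute $\hat N_1$.

Since $\hat M$ should be positive semidefinite and singular, we then take $\hat\Sigma_w=\hat q\bar\Sigma_w$ with
$$\hat q=\lambda_{\min}\Big(\bar\Sigma_w^{-1/2}\big(\hat S-\hat\Sigma_\eta-\hat N_1\hat N_1^\top\big)\bar\Sigma_w^{-1/2}\Big).$$

### B. Theoretical Guarantee

**Theorem 2.** *Fix any controller and suppose that Assumption 3 holds. Let*
$$\bar\epsilon=\frac1r\Big(\frac{\psi_y^{3/2}\alpha}{\phi_A^2}+\beta\Big).$$
*With probability at least $1-\delta$, if $\bar\epsilon\le c$, then $|\hat r-r|+|\hat q-q|\lesssim r\bar\epsilon$, and the conclusions of Theorem 1 hold with $\bar\epsilon$ in place of $\epsilon$.*

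For example, take isotropic noises of unknown variances, $n\ge3$ and Assumption 2. Then $A$ is learned at rate $T^{-1/2}$ under every controller that keeps the signal power bounded. The proof is in Appendix II.

## V. Lower Bounds

Fix a system with $\Sigma_0=P$ and a gain $K\in\mathbb R^{m\times n}$ of rank $m$. Let $\pi_K$ be the controller $u_t=Kf_t$, with $f_t$ computed by this system's filter (4). The optimal LQG controller has this form. We hold the map $\pi_K$ fixed and vary the plant over
$$A_\Delta=A+\Delta K,\qquad B_\Delta=B-\Delta,\qquad\Delta\in\mathbb R^{n\times m}.$$
The covariances $\Sigma_0$ and $\Sigma_\eta$ stay fixed, and so does $\Sigma_w$ except in part (b).

**Theorem 3.** *The following hold even if the learner knows $\pi_K$.*

*(a) For each $O\in\mathrm O(m)$ there is a $\Delta$ such that $(A_\Delta,B_\Delta)$ produces the same law of the data as $(A,B)$, and $\det A_\Delta=\det O\det A$. If $A$ is invertible, these matrices $A_\Delta$ are distinct. If $O$ has eigenvalue $-1$, then $\|A_\Delta-A\|\ge2\phi_A$.*

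*(b) For every sufficiently small $\Delta$, some positive definite process noise covariance makes $(A_\Delta,B_\Delta)$ produce the same law as the original system.*

*(c) Let $m=1$ and $T\ge n$, and set*
$$\epsilon_*=\frac1r\sqrt{\frac nT},\qquad \phi_K=\frac{\|AHK^\top\|}{\|HK^\top\|},\qquad s=\frac{\min\{\epsilon_*/\phi_K,\sqrt{\epsilon_*}\}}{16\psi^2}.$$
*For every procedure that outputs two matrices, there is a $\Delta$ with $\|A_\Delta-A\|\le s$ under which, with probability at least $1/2$, both outputs are at distance at least $s/32$ from $A_\Delta$.*

The proof is in Appendix III. Part (a) shows that the orbit in Theorem 1 cannot be reduced, and that neither half of Assumption 2 can be dropped. For $m=1$ take $O=-1$. For $m\ge2$ take a rotation by $\pi$ in a plane, which preserves the determinant. Part (b) shows that some knowledge of $\Sigma_w$ is necessary.

Part (c) matches Theorem 1. Take $\|A\|+\|B\|\le1/2$ and $\epsilon_*\le c$. Choose a unit gain $K$ such that $HK^\top$ is parallel to a least right singular vector of $A$, so that $\phi_K=\phi_A$. The alternatives then satisfy Assumption 1 and $\mathbb E\mu\lesssim1$ (Appendix III). With exact covariances and constant confidence, $\epsilon\asymp\epsilon_*$ once $T\ge n\log^4T$.

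Thus, for $m=1$, Theorem 1(a) is optimal up to constants, including its $T^{-1/4}$ rate for singular $A$. If $\det A>0$ and $\epsilon_*\le\phi_A^2$, then $s\le\phi_A/16$ and all alternatives satisfy Assumption 2. In this range the bound on $\hat A$ in Theorem 1(b) is optimal too.

## VI. A Consequence for Adaptive Control

Consider a quadratic cost in the state and input with known positive definite weights. Regret is the expected cost over $T$ steps minus that of the best causal policy that knows the model and uses the same sensor.

**Corollary 1.** *Let $m=1$, and let $\Sigma_w,\Sigma_\eta\succ0$ be known. Let $\mathcal K$ be a closed Euclidean ball of positive radius consisting of stabilizable pairs $(A,B)$ with $\det A>0$ and $B\ne0$. The minimax regret over $\mathcal K$ is $\mathcal O(\log T)$.*

With $\Sigma_\eta=0$, the minimax regret over the same ball is $\Omega(\sqrt T)$ [5]. Observation noise raises the optimal cost itself, but it lowers the order of the cost of learning. Appendix IV derives the corollary from Lemma 4 and the general theorem of [7], which supplies the policy.

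## VII. Conclusion

A noisy state sensor leaves a trace of $A$ in the innovation covariance, and no controller can erase it. With known noise covariances, this reduces the worst-case closed-loop ambiguity from an $nm$-dimensional affine space to a copy of $\mathrm O(m)$. For a single input, only the sign of $\det A$ remains.

Our proofs use Gaussianity to make the innovations independent under nonlinear feedback. We do not claim that the bound on $\hat B$, the condition $n>2m$, or the powers of $\psi_y$ and $\phi_A$ in Theorem 2 are optimal.

## Appendix I: Proofs for Section III

**Proof of Lemma 1.** Put $\ell=\log(1/\delta)$, and suppose first that $\Sigma_0=P$.

We use [17, Theorem 1]. Let $G$ have predictable columns $g_t$, let $\xi_t$ be adapted and conditionally $\sigma$-sub-Gaussian, and fix $\lambda>0$. With probability at least $1-\delta'$,
$$\Big\|(GG^\top+\lambda I)^{-1/2}\sum_tg_t\xi_t\Big\|^2\le\sigma^2\big(\log\det(I+GG^\top/\lambda)+2\log(1/\delta')\big).$$
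Take $\xi_t=v^\top e_{t+j}$, with $v$ in a $1/2$-net of the unit sphere of size at most $5^n$. A union bound gives, with probability at least $1-\delta'$,
$$\|E_jG^\top(GG^\top+\lambda I)^{-1/2}\|^2\lesssim\log\det(I+GG^\top/\lambda)+n+\log(1/\delta').\tag{10}$$

Apply (10) with $\lambda=T$ and $\delta'=\delta/5$ to the pairs $(E_0,\bar X)$, $(E_1,Y_0)$ and $(E_2,Y_0)$. Apply it also to $(E_0,Z)$ at every deterministic depth $k\ge1$, with $\lambda=1$ and $\delta'=2^{-k}\delta/5$. This covers the random depth $p$. Finally, Gaussian covariance concentration [18, Theorem 4.6.1] gives, with probability at least $1-\delta/5$,
$$\|E_0E_0^\top-TS\|\lesssim\sqrt{T(n+\ell)}+n+\ell.\tag{11}$$

Now let $\Sigma_0$ be general. With probability at least $1-\delta/2$, we have $\|x_0\|^2\le C(n+\ell)$. On this set, the density of $\mathcal N(0,\Sigma_0)$ relative to $\mathcal N(0,P)$ is at most $e^{C'(n+\ell)}$, by (3). Use the preceding bounds with $\frac\delta2e^{-C'(n+\ell)}$ in place of $\delta$, and change measure. The same inequalities follow with larger constants.

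It remains to simplify. If $\alpha\le1$, then (11) is at most $C\alpha T$, and hence $\|\bar X\|_F^2\lesssim nT\mu$. For a matrix $G$ with at most $a$ rows, concavity gives
$$\log\det(I+GG^\top/\lambda)\le a\log\big(1+\|G\|_F^2/(a\lambda)\big).$$
This is at most $Cn\log\mu$ for $\bar X$ and $Y_0$. For $Z$, it is at most $2np\log(T\mu)\lesssim n\log^2(T\mu)$, which also absorbs the term $p\log2$ from the union bound. ∎

**Proof of Lemma 2.** Let $V=\bar X\bar X^\top+TP\succeq TI/\psi$. Both $\bar X\bar X^\top+TI$ and $Y_0Y_0^\top+TI$ are bounded above by $CV$. Lemma 1 therefore gives
$$\|E_0\bar X^\top V^{-1/2}\|+\|E_1Y_0^\top V^{-1/2}\|\lesssim\alpha\sqrt T.$$
From
$$\hat V-V=\bar XE_0^\top+E_0\bar X^\top+(E_0E_0^\top-TS)+T(\Sigma_\eta-\hat\Sigma_\eta)$$
we get $\|V^{-1/2}(\hat V-V)V^{-1/2}\|\lesssim\alpha+\epsilon_\eta$. So $\hat V\succeq V/2$ for small $c$.

By (5), the matrix $R=(\hat F-A-B\hat K)\hat V$ equals
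$$R=E_1Y_0^\top-A\Sigma_\eta S^{-1}\big(E_0\bar X^\top+E_0E_0^\top-TS\big)+TA(\hat\Sigma_\eta-\Sigma_\eta).\tag{12}$$
Thus $\|RV^{-1/2}\|\lesssim(\alpha+\epsilon_\eta)\sqrt T$, and
$$\|R\hat V^{-1}\|\le\|RV^{-1/2}\|\,\|V^{1/2}\hat V^{-1}V^{1/2}\|\,\|V^{-1/2}\|\lesssim\alpha+\epsilon_\eta.\qquad∎$$

**Proof of Lemma 3.** Let $\Phi=A(I-L)=AHP^{-1}$. Since $H\preceq P$,
$$\Phi P\Phi^\top\preceq AHA^\top=P-\Sigma_w\preceq\big(1-\tfrac1{2\psi^4}\big)P.$$
Hence $\|\Phi^j\|^2\le2\psi^4e^{-j/(2\psi^4)}$, and in particular $\|\Phi^p\|\lesssim1/(T\mu)$.

Unrolling $\bar x_{t+1}=\Phi\bar x_t+ALy_t+Bu_t$ gives $\bar X=\Theta Z+\Phi^p\bar X'$. Here $\Theta$ has blocks $\Phi^j[AL,B]$ for $0\le j<p$, so $\|\Theta\|\lesssim1$. The matrix $\bar X'$ is $\bar X$ delayed by $p$ steps and padded with zeros.

As $\alpha\le1$ implies $n\le T$, we have $\|\bar X'\|\lesssim\sqrt{nT\mu}\le T\mu$. Also $\|ZJ^{1/2}\|\le1$ and $\|J\|\le1$. Therefore $\|\bar XJ^{1/2}\|\lesssim1$.

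Since $I-J=Z^\top(ZZ^\top+I)^{-1}Z$, Lemma 1 gives $\|E_0(I-J)^{1/2}\|^2\lesssim\beta T$. Both claims now follow from the expansions
$$T\hat S=E_0E_0^\top-E_0(I-J)E_0^\top+E_0J\bar X^\top+\bar XJE_0^\top+\bar XJ\bar X^\top,$$
$$\hat E-E_0=\bar XJ-E_0(I-J),$$
because $\sqrt T\le\alpha T$ and $1\le\beta T$. ∎

**Proof of Lemma 4.** The hypotheses give $\gamma':=\|N_2'N_2'^\top-N_2N_2^\top\|\lesssim\gamma$. By the singular value decomposition, we can choose $O$ so that $N_2^\top N_2'O$ is symmetric positive semidefinite.

Put $D=N_2'O-N_2$ and $W=N_2'O+N_2$. Then $D^\top W$ is symmetric, and
$$W^\top W\succeq D^\top D,\qquad W^\top W\succeq N_2^\top N_2,\qquad\|DW^\top+WD^\top\|=2\gamma'.$$
Let $v$ be a top unit right singular vector of $D$. Then
$$(Dv)^\top(DW^\top+WD^\top)Wv=\|D\|^2\|Wv\|^2+\|D^\top Wv\|^2 .$$
The left side is at most $2\gamma'\|D\|\|Wv\|$, so $\|D\|\|Wv\|\le2\gamma'$. Since $\|Wv\|\ge\max\{\|D\|,\sigma_m(N_2)\}$ and $\sigma_m(N_2)\lesssim1$, we obtain
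$$\|[N_1',N_2'O]-N\|\le\gamma+\|D\|\lesssim\min\{\gamma/\sigma_m(N_2),\sqrt\gamma\}.\tag{13}$$
The first claim follows from $\sigma_m(N_2)\ge\sigma_n(N)$.

For the second claim, only the case $O=-1$ needs an argument. In that case $\det N\cdot\det[N_1',-N_2']\le0$, so the segment between these two matrices contains a singular matrix. By (13), $\sigma_n(N)\lesssim\gamma/\|N_2\|$. Consequently,
$$\|N'-N\|\le\gamma+\|D\|+2\|N_2\|\lesssim\gamma/\sigma_n(N).\qquad∎$$

## Appendix II: Proof of Theorem 2

We work on the event of Lemma 1. Since $\phi_A\le\psi$, the condition $\bar\epsilon\le c$ makes both $\alpha$ and $\alpha/\phi_A$ small.

*Step 1: Residuals at the truth.* At $(A,B,r)$, the matrix $TR_{\rm BC}$ is (12) without its last term. By (5), $TR_{\rm IV}=(E_2-A\Sigma_\eta S^{-1}E_1)Y_0^\top$. Lemma 1 bounds both $\|R_{\rm BC}\|$ and $\|R_{\rm IV}\|$ by $\zeta=C\sqrt{\psi_y}\,\alpha$. The same bound therefore holds at a minimizer $(A',B',\hat r)$.

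*Step 2: The level $r$.* Let $D=A-A'$. Since $n>2m$, there is a unit vector $v$ with
$$v^\top(B-B')=0,\qquad v^\top DB=0.$$
Subtract the residuals at the two points and multiply on the left by $v^\top$. The input terms vanish, leaving
$$\|v^\top DY_1Y_0^\top\|\le2\zeta T,\qquad \big\|v^\top D\big(\tfrac1TY_0Y_0^\top-\hat r\bar\Sigma_\eta\big)+(\hat r-r)v^\top A\bar\Sigma_\eta\big\|\le2\zeta.\tag{14}$$

Apply Lemma 2 with the true $\Sigma_\eta$ in place of $\hat\Sigma_\eta$. Since $Y_1Y_0^\top=\hat F\hat V$ and $v^\top DB\hat K=0$,
$$\|v^\top DY_1Y_0^\top\|\ge\frac T{2\psi}(\phi_A-C\alpha)\|v^\top D\|.$$
The first inequality in (14) now gives $\|v^\top D\|\lesssim\zeta/\phi_A$. As $\|v^\top A\bar\Sigma_\eta\|\ge\phi_A/\psi$, the second gives
$$|\hat r-r|\lesssim\psi_y\zeta/\phi_A^2\lesssim r\bar\epsilon.$$

*Step 3: The level $q$.* The matrix $\hat N_1$ does not depend on $\hat\Sigma_w$. We may thus apply (9) to the pair $(\Sigma_w,\hat r\bar\Sigma_\eta)$, which gives
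$$\|\hat S-\hat\Sigma_\eta-\hat N_1\hat N_1^\top-q\bar\Sigma_w-rN_2N_2^\top\|\lesssim r\bar\epsilon.$$
The matrix $N_2N_2^\top$ is positive semidefinite and singular. Weyl's inequality yields $|\hat q-q|\lesssim r\bar\epsilon$. Theorem 1 holds simultaneously for all covariance estimates on our event, so it applies with $\epsilon\lesssim\bar\epsilon$. ∎

## Appendix III: Proof of Theorem 3

**Lemma 5.** *Suppose $\Sigma_\Delta:=P-A_\Delta HA_\Delta^\top\succ0$. Under $\pi_K$, the plant $(A_\Delta,B_\Delta)$ with process noise covariance $\Sigma_\Delta$ produces the same law of the data as the original plant.*

*Proof.* The same $P$ solves the Riccati equation of the new plant, so $S$ and $L$ are unchanged. Since $A_\Delta+B_\Delta K=A+BK$, induction shows that the new plant's Kalman filter coincides with the filter inside $\pi_K$. In both systems, the data are therefore the same function of an i.i.d. $\mathcal N(0,S)$ sequence. ∎

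*Parts (a) and (b).* Part (b) follows from Lemma 5, since $\Sigma_\Delta\to\Sigma_w$ as $\Delta\to0$.

For (a), put $\Lambda=(KHK^\top)^{-1/2}$. The matrix $G=H^{1/2}K^\top\Lambda$ has orthonormal columns. Taking $\Delta=AHK^\top\Lambda(O-I)\Lambda$ gives
$$A_\Delta=A\Omega,\qquad\Omega=H^{1/2}\big(I+G(O-I)G^\top\big)H^{-1/2}.$$
The middle factor is orthogonal: it acts as $O$ on the range of $G$ and as the identity on the orthogonal complement. Hence $\Omega H\Omega^\top=H$, so $\Sigma_\Delta=\Sigma_w$ and Lemma 5 applies.

Moreover, $\det\Omega=\det O$ and the map $O\mapsto\Omega$ is injective. If $O$ has eigenvalue $-1$, then $\Omega v=-v$ for some unit vector $v$, and $\|(A_\Delta-A)v\|=2\|Av\|\ge2\phi_A$.

*Part (c).* Let $\mathbb P_\Delta$ be the law of the data for $(A_\Delta,B_\Delta)$ with process noise covariance $\Sigma_w$. For $\|\Delta\|\|K\|\le s$, expanding $\Sigma_\Delta$ and using (3) gives
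$$\|\Sigma_\Delta-\Sigma_w\|_F\le2\psi r\phi_Ks+\psi rs^2\le\frac1{4\psi}\sqrt{\frac nT}.$$
The eigenvalues $\lambda_i$ of $\Sigma_w^{-1/2}\Sigma_\Delta\Sigma_w^{-1/2}$ thus lie in $[3/4,5/4]$, and
$$\mathrm{KL}\big(\mathcal N(0,\Sigma_w)\,\|\,\mathcal N(0,\Sigma_\Delta)\big)=\tfrac12\sum_i(\lambda_i^{-1}-1+\log\lambda_i)\le\sum_i(\lambda_i-1)^2\le\frac n{16T}.$$

By Lemma 5, $\mathbb P_0$ is also the law for $(A_\Delta,B_\Delta)$ with process noise covariance $\Sigma_\Delta$. The data involve $T+1$ process noise vectors. The data processing inequality therefore gives $\mathrm{KL}(\mathbb P_\Delta\|\mathbb P_0)\le n/8$.

The matrices $A_\Delta$ fill an $n$-dimensional Euclidean ball of radius $s$. By volume, this ball contains $M\ge16^n$ points at mutual distance at least $s/16$. Draw the truth uniformly from them.

Each output is at distance less than $s/32$ from at most one of these points. A successful procedure thus gives a list of at most two points that contains the truth. By Fano's inequality for lists, its success probability is at most
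$$\frac{n/8+\log2}{\log(M/2)}\le\frac{1/8+\log2}{\log8}<\frac12 .\qquad∎$$

*Signal power of the alternatives.* The data are linear in the independent noises, and $\Sigma_w\preceq2\Sigma_\Delta$. So Lemma 5 gives $\mathbb E_\Delta\mu\le2\mathbb E_0\mu$. Under $\mathbb P_0$ we have $f_{t+1}=(A+BK)f_t+Le_{t+1}$. Hence $\mathbb E_0\mu\lesssim1$ when $\|K\|=1$ and $\|A\|+\|B\|\le1/2$.

## Appendix IV: Proof of Corollary 1

Constants in this appendix may depend on $\mathcal K$, the covariances and the cost.

For $\theta=(A,B)$, let $\pi^\theta$ be its stationary LQG controller $u_t=Kf_t$. Let $g(\theta,\theta')$ be the sum of the squared Frobenius distances between the first $2n+1$ impulse response coefficients of $\pi^\theta$ and $\pi^{\theta'}$.

If $\pi^\theta$ stabilizes $\theta'=(A',B')$, run it on $\theta'$ in stationarity. Let $\bar x_t,e_t,f_t$ be the signals of the filter (4) designed for $\theta$. Put $\Gamma_k=\mathbb E\,e_te_{t-k}^\top$ and
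$$d(\theta,\theta')=\|\Gamma_0-S\|_F^2+\sum_{k=1}^{4n}\|\Gamma_k\|_F^2 .$$

We use the following special case of [7, Theorems 1 and 2]. *The ball $\mathcal K$ has a finite cover by compact sets, within each of which every $\pi^\theta$ stabilizes every $\theta'$, with the following property. If $g\lesssim d$ on each set of the cover, then the minimax regret is $\mathcal O(\log T)$.*

The stabilizing Riccati solutions are smooth on $\mathcal K$, so $g\lesssim\|\theta-\theta'\|^2$. It suffices to prove $\|\theta-\theta'\|\lesssim\sqrt d$ on each set of the cover. As $\mathcal K$ is bounded, we may assume that $d$ is small.

*Step 1: The two filters are close.* By the Cayley–Hamilton theorem, $(\Gamma_k)_{k\ge1}$ obeys the order-$2n$ recurrence given by the closed-loop characteristic polynomial. The associated companion matrices form a compact set of stable matrices, so $\sum_{k\ge1}\|\Gamma_k\|\lesssim\sqrt d$. For small $d$, the block Toeplitz covariance of $(e_t)$ is therefore bounded below by a positive constant.

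Use primes for the filter designed for $\theta'$ and fed with the same data. Its innovations $e_t'$ are i.i.d. $\mathcal N(0,S')$. Both $e$ and $e'$ are stable causal functions of $(y,u)$. Conversely, $(y,u)$ is a stable causal function of $e$, because $A+BK$ is stable. It is also a stable causal function of $e'$, because $\pi^\theta$ stabilizes $\theta'$.

The three processes thus generate the same filtration $\mathcal F_t$, and
$$e_t-e_t'=\bar x_t'-\bar x_t=\mathbb E[e_t\mid\mathcal F_{t-1}].$$
This Gaussian projection has squared $L^2$ norm at most $C\sum_{k\ge1}\|\Gamma_k\|_F^2\lesssim d$. Hence $\|S-S'\|\lesssim\sqrt d$, and (5) gives $\|f_t-f_t'\|_{L^2}\lesssim\sqrt d$.

*Step 2: The parameters are close.* We have $\bar x_{t+1}=(A+BK)f_t$ and $\bar x_{t+1}'=A'f_t'+B'Kf_t$. Also $\operatorname{Cov}(f_t')\succeq L'S'L'^\top\succeq cI$. Step 1 and (6) now yield
$$\|A-A'+(B-B')K\|\lesssim\sqrt d,\qquad\|AHA^\top-A'HA'^\top\|\lesssim\sqrt d.\tag{15}$$

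Choose an orthogonal $Q=[Q_1,Q_2]$ such that $Q_1$ has $n-1$ columns and $KH^{1/2}Q_1=0$. Apply Lemma 4 to $N=AH^{1/2}Q$ and $N'=A'H^{1/2}Q$. Their determinants have the same sign, and $\phi_A$ is bounded below on $\mathcal K$. So $\|A-A'\|\lesssim\sqrt d$.

Finally, $K$ is a nonzero multiple of $B^\top P_cA$, where $P_c\succ0$ solves the control Riccati equation. Since $B\ne0$ and $A$ is invertible, $\|K\|$ is bounded below on $\mathcal K$. The first bound in (15) then gives $\|B-B'\|\lesssim\sqrt d$. ∎
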